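# How far can SOR-like methods be tuned to a single saddle-point problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

SOR-like methods for symmetric saddle-point problems are often refined by adding parameters and fitting them to the matrix at hand. Worst-case lower bounds do not limit this practice, because they ask one method to handle a whole interval of eigenvalues. We prove bounds for individual problems. They cover stationary methods built from exact solves with the leading block and $k$ solves per step with a Schur complement preconditioner, with any finite memory and any number of real scalar parameters.

For $k=1$ and at least three distinct eigenvalues of the preconditioned Schur complement, we determine the best convergence factor. As the condition number grows, the best rate stays within a constant multiple of the optimal GSOR rate if and only if the squared logarithmic gaps between the eigenvalues have bounded sum. For general $k$, if the reciprocal eigenvalues fill an interval with angular gaps at most $\delta\le c/k$, the rate per step is at most twice that of $k$ optimal GSOR steps for the interval, plus $O(k^2\delta)$. The order $k^2\delta$ is attained. On the Stokes-type example of Wen, Wu and Guan, with mesh size $h$ and $k\le c/h$, the best rate per step lies between $ck^{3/2}h$ and $Ck^2h$.

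**Keywords:** Saddle-point problems; SOR-like method; Optimal convergence factor; Lower bounds; Hyperbolic metric

## 1 Introduction

We study the linear system

$$
\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=\begin{pmatrix}p\\q\end{pmatrix},\tag{1.1}
$$

with $A\in\mathbb R^{m\times m}$ symmetric positive definite and $B\in\mathbb R^{m\times n}$ of rank $n$. Such systems occur in incompressible flow and constrained optimization; see [5]. Denote the solution by $(y^*,z^*)$. Fix a symmetric positive definite $Q\in\mathbb R^{n\times n}$, and put

$$
S=B^TA^{-1}B,\qquad J=Q^{-1}S.
$$

Let $\Sigma=\{\mu_1<\dots<\mu_\nu\}$ be the set of distinct eigenvalues of $J$, and let $\kappa=\mu_\nu/\mu_1$. The *rate* of an iteration with convergence factor $\rho$ is $\log(1/\rho)$.

The SOR-like method of Golub, Wu and Yuan [10] has one parameter. The GSOR method of Bai, Parlett and Wang [4] has two, and its optimal factor is

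$$
\rho_G=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

Variants with four and five parameters were optimized in [13, 16]. Wen, Wu and Guan [17] proposed the four-parameter GNSOR-like and GNSSOR-like methods. They tested the first on a Stokes-type example, with parameters chosen separately for each mesh, and the reported iteration counts grow roughly like $1/h$. We ask what any further parameters, memory or sweeps could achieve when they are fitted to one problem in this way.

If a single method must work for all eigenvalues in $[\mu_1,\mu_\nu]$, the factor $\rho_G$ cannot be improved. For stationary and periodic schemes this follows from Tannenbaum's solution of the gain margin problem [15, 18]. For a fixed spectrum the statement is false. Sarlette [14] and Yi, Chai and Zhang [19] gave examples in which additional memory helps, and the latter authors raised the question of the optimal rate in that setting. Cyclic parameters can also exploit a gap in the spectrum [11].

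Let $\rho_k$ be the infimum of the convergence factors of the stationary methods of Sect. 2 with $k$ solves with $Q$ per step. Write $R_k=\log(1/\rho_k)$ and $R_G=\log(1/\rho_G)$. We obtain three results.

1. Let $\nu\ge3$, write $\rho_1=(\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)$, and put $g_j=\log(\mu_{j+1}/\mu_j)$. Then $1+\log(\kappa/\kappa_*)$ is comparable to $1+\sum_j\min(g_j,g_j^2)$ (Theorem 3.4).
2. If the reciprocal eigenvalues have angular gaps at most $\delta\le c/k$ in $[1/\mu_\nu,1/\mu_1]$, then $kR_G\le R_k\le 2kR_G+Ck^2\delta$. Moreover, $R_k/(kR_G)\to1$ as $k\delta/R_G\to0$ (Theorem 3.7 and the remark after it).
3. For the example of [17], with either of its two choices of $Q$, we have $k^{3/2}h/7\le R_k\le Ck^2h$ whenever $k\le c/h$ (Theorem 4.2). So no fixed number of sweeps changes the order $h$ of the rate, however many parameters are used.

Here and below, $c,C$ are positive absolute constants, and $\asymp$ denotes two-sided bounds with such constants.

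Treating stability for finitely many systems as a problem of omitted values is a standard idea in control theory [6]. For $k=1$ it leads to the hyperbolic metric of a punctured sphere, for which sharp estimates in regular configurations appear in [2, 12]. For general $k$ it leads to holomorphic curves omitting hyperplanes. Dufresnoy [8] proved a Landau theorem for such curves, and Cherry and Eremenko [7] made it effective. Their constant grows rapidly with the dimension and does not improve when more hyperplanes are omitted. We adapt the potential-theoretic argument used in [7, 9] and combine it with a family of quadrature rules on the spectrum, which gives the correct dependence on $k$ and $\delta$.

Section 2 defines the methods, Sect. 3 proves the general bounds, and Sect. 4 treats the test problem. Section 5 states what remains open.

## 2 Methods

### 2.1 The general $k$-sweep method

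**The $k$-sweep method.** Store finitely many vectors of $y$-type, in $\mathbb R^m$, and of $z$-type, in $\mathbb R^n$. Each step executes the same finite list of assignments, of the following kinds:

- (a) replace a stored vector by a real linear combination of stored vectors of its type;
- (b) $y\leftarrow A^{-1}(\gamma p-Bz)$;
- (c) $z\leftarrow Q^{-1}(B^Ty-\gamma q)$.

Here $y,z$ are any stored vectors of the respective types, and the real number $\gamma$ may differ between assignments. At most $k$ assignments are of kind (c).

The list and its coefficients may depend arbitrarily on $A,B,Q$, but not on $p,q$. The convergence factor is the spectral radius of the iteration matrix. The method is *convergent* if this factor is below one and a designated stored vector tends to $z^*$ for all $p,q$. We define $\rho_k$ as the infimum of the factors of all convergent $k$-sweep methods.

**Remark.** The GNSSOR-like step of [17], with parameters $\alpha,\beta,\omega,\tau$, is

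$$
\begin{cases}
y\leftarrow y+\alpha\omega\,\big(A^{-1}(p-Bz)-y\big),\\[2pt]
z\leftarrow z+\dfrac{\tau(2-\tau)}{(1-\beta\tau)(1-\tau+\beta\tau)}\,Q^{-1}(B^Ty-q),\\[6pt]
y\leftarrow y+\dfrac{\alpha\omega}{1-\omega+\alpha\omega}\,\big(A^{-1}(p-Bz)-y\big).
\end{cases}
$$

It therefore has $k=1$, as do the SOR-like, GSOR and GNSOR-like methods and their multistep extrapolations. A cycle of $k$ such steps with different parameters is one step of a $k$-sweep method.

### 2.2 The method generated by a polynomial

Call a real polynomial $\chi(\zeta,\mu)$ *admissible* if it has degree at most $k$ in $\mu$ and

$$
\chi(0,\mu)\equiv1,\qquad \chi(1,0)=0.
$$

Write $\chi=1-\sum_{i\ge1}\sum_{j=0}^kc_{ij}\zeta^i\mu^j$, so that $\sum_ic_{i0}=1$.

**The polynomial method.** From the preceding iterates, compute

$$
z_t=\sum_ic_{i0}z_{t-i}+\sum_{j=1}^kJ^j\sum_ic_{ij}(z_{t-i}-z^*).\tag{2.1}
$$

The solution is not needed to evaluate (2.1), because

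$$
J(z-\gamma z^*)=-Q^{-1}\big(B^TA^{-1}(\gamma p-Bz)-\gamma q\big).
$$

By Horner's rule, (2.1) is a $k$-sweep method. One more assignment of kind (b) recovers $y$.

## 3 Convergence analysis

We first reduce the problem to the location of zeros.

**Lemma 3.1** *Let $0<\rho<1$.*

(i) *If an admissible $\chi$ has no zero with $|\zeta|<1/\rho$ and $\mu\in\Sigma$, then $\rho_k\le\rho$.*

(ii) *If $\nu\ge k+2$ and $\rho>\rho_k$, then some admissible $\chi$ has no zero with $|\zeta|\le1/\rho$ and $\mu\in\Sigma$.*

*Proof* (i) The method (2.1) has fixed point $z^*$. Each nonzero eigenvalue $\lambda$ of its iteration matrix satisfies $\chi(1/\lambda,\mu)=0$ for some $\mu\in\Sigma$, so $|\lambda|\le\rho$.

(ii) Take a convergent method with factor below $\rho$. Let $Je=\mu e$ with $e\ne0$, and choose $p=0$, $q=Qe$. Then $z^*=-e/\mu$. Start with stored vectors of the forms $y=y'A^{-1}Be$ and $z=z'e$, where $y',z'$ are scalars. These forms are preserved, and (b) and (c) become

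$$
y'\leftarrow-z',\qquad z'\leftarrow\mu y'-\gamma.
$$

One step thus acts on the scalar coordinates as an affine map with matrix $\mathcal T(\mu)$ and constant vector $t(\mu)$. For $\mu\in\Sigma$, the spectral radius of $\mathcal T(\mu)$ is below $\rho$.

The augmented matrix of this affine map is a product of constant matrices and at most $k$ matrices in which a single entry equals $\mu$. By the Cauchy–Binet formula, all its minors have degree at most $k$ in $\mu$. Hence so does

$$
\chi(\zeta,\mu)=\det(I-\zeta\mathcal T(\mu)).
$$

By Cramer's rule, the designated coordinate of the fixed point is $P(\mu)/\chi(1,\mu)$, where $P$ is a signed sum of such minors. This coordinate equals $-1/\mu$ on $\Sigma$. The polynomial $\mu P(\mu)+\chi(1,\mu)$ has degree at most $k+1$ and at least $k+2$ zeros, so it vanishes identically. Thus $\chi(1,0)=0$. □

The next construction combines the usual treatment of outlying eigenvalues [1] with a second-order recurrence, as in [11].

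**Lemma 3.2** *Let $x_1\le\dots\le x_n<X$, where the $x_i$ are the eigenvalues of $J^{-1}$. For $0\le j<\min(k,n)$,*

$$
R_k\ge(k-j)\log\frac{\sqrt X+\sqrt{x_{j+1}}}{\sqrt X-\sqrt{x_{j+1}}}\ge2(k-j)\sqrt{x_{j+1}/X}.
$$

*In particular, $R_k\ge kR_G$.*

*Proof* Let $\log(1/\rho)$ be the middle expression. Take the Chebyshev polynomial of degree $k-j$ for $[1/X,1/x_{j+1}]$, normalized to equal one at zero, and multiply it by $\prod_{i\le j}(1-x_i\mu)$. The product $P$ satisfies $P(0)=1$ and $|P|\le2\rho/(1+\rho^2)$ on $\Sigma$. Therefore

$$
\chi=1-(1+\rho^2)P(\mu)\zeta+\rho^2\zeta^2
$$

is admissible, and for $\mu\in\Sigma$ both its zeros have modulus $1/\rho$. Apply Lemma 3.1(i). For the last assertion take $j=0$ and let $X\downarrow x_n$. □

### 3.1 One sweep

Hyperbolic metrics have curvature $-1$, so the unit disc $\mathbb D$ has density $2/(1-|u|^2)$. We write $D(u,r)$ for the open disc with centre $u$ and radius $r$.

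**Lemma 3.3** *Let a finite set $Z$ of at least three points divide the unit circle into arcs of lengths $\ell_j$. The hyperbolic density $\lambda$ of $\widehat{\mathbb C}\setminus Z$ satisfies*

$$
1-\lambda(0)/2\asymp\sum_j\ell_j^2.
$$

*Proof* Let $\Pi:\mathbb D\to\widehat{\mathbb C}\setminus Z$ be a universal covering with $\Pi(0)=0$, and put $\Lambda=|\Pi'(0)|=2/\lambda(0)\ge1$. Since $\sum\ell_j^2\le4\pi^2$, it suffices to prove that $\log\Lambda\ge c\sum\ell_j^2$, and that $\Lambda^2\le1+C\sum\ell_j^2$ when the sum is small.

*Lower estimate.* Let $\varphi:\mathbb D\to\mathbb D$ be the branch of $\Pi^{-1}$ with $\varphi(0)=0$. It is injective, so $\log|\zeta/\varphi(\zeta)|$ is harmonic and nonnegative, with value $\log\Lambda$ at zero.

If $u$ lies in the middle half of the $j$th arc, then $D(u,\ell_j/10)$ misses $Z$. Compare $\lambda$ with the density of $\mathbb D$ on the radius up to $(1-\ell_j/20)u$, and with that of $D(u,\ell_j/10)$ on the remainder. The radius $[0,u]$ then has hyperbolic length at most $\log(120/\ell_j)$, so $|\varphi|\le e^{-\ell_j/60}$ along it. Taking means over circles that approach the unit circle gives $\log\Lambda\ge\sum\ell_j^2/(240\pi)$.

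*Upper estimate.* For $|u|=1$, $u\notin Z$, put $r(u)=\min(1,2/\lambda(u))$. We claim that $D(u,r(u))$ contains an arc of the unit circle of length $c_1r(u)$ that misses $Z$.

Fix $0<t\le1$. Suppose that every arc of length $tr(u)/8$ in this disc meets $Z$. Then $Z$ has three points within $tr(u)$ of $u$, with mutual distances at least $tr(u)/16$. After rescaling, such triples form a compact family. Comparison with the sphere punctured at these three points gives $\lambda(u)\ge c_2/(tr(u))$. For $t=\min(1,c_2/4)$ this contradicts $r(u)\le2/\lambda(u)$, which proves the claim.

Assume $\sum\ell_j^2<c_1^2$. The claim forces $r(u)=2/\lambda(u)<1$. Let $W$ be the union of $\mathbb D$, all the discs $D(u,r(u))$, and arbitrarily small discs centred at the points of $Z$. This domain is starlike about zero.

Its density satisfies $\lambda_W(u)\le2/r(u)=\lambda(u)$ on the unit circle outside $Z$, while $\lambda_W/\lambda\to0$ at $Z$. Since $\Delta\log(\lambda_W/\lambda)=\lambda_W^2-\lambda^2$, the maximum principle gives $\lambda_W\le\lambda$ in $\mathbb D$. The area formula for the Riemann map of $W$ now yields

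$$
\Lambda^2\le\big(2/\lambda_W(0)\big)^2\le\operatorname{Area}(W)/\pi.
$$

By Vitali's covering lemma, there are disjoint discs $D(u_i,r(u_i))$ whose fivefold dilations cover all the $D(u,r(u))$. They contain disjoint arcs missing $Z$, so $c_1^2\sum_ir(u_i)^2\le\sum_j\ell_j^2$. Letting the discs at $Z$ shrink, we obtain $\Lambda^2\le1+25c_1^{-2}\sum\ell_j^2$. □

**Theorem 3.4** *Let $\nu\ge3$. Let $d$ be the hyperbolic distance from $0$ to $\infty$ in $\Omega=\widehat{\mathbb C}\setminus\Sigma$, and put $\kappa_*=e^{2d}$. Then $\kappa_*\le\kappa$,*

$$
\rho_1=\tanh\frac d2=\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1},\tag{3.1}
$$

*and, with $g_j=\log(\mu_{j+1}/\mu_j)$,*

$$
1+\log\frac\kappa{\kappa_*}\asymp1+\sum_{j=1}^{\nu-1}\min(g_j,g_j^2).\tag{3.2}
$$

*Consequently, along a family of problems with $\nu\ge3$ and $\kappa\to\infty$, the ratio $R_1/R_G$ is bounded if and only if $\sum_jg_j^2$ is bounded.*

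*Proof* Let $\rho_1<\rho<1$, and take $\chi=f_0(\zeta)+\mu f_1(\zeta)$ from Lemma 3.1(ii). The polynomials $f_0,f_1$ have no common zero in $|\zeta|<1/\rho$. The function $-f_0/f_1$ maps this disc into $\Omega$, sending $0$ to $\infty$ and $1$ to $0$. The Schwarz–Pick lemma gives $\rho\ge\rho_*:=\tanh(d/2)$.

For the converse, note that conjugation is an isometry of $\Omega$. Any path can thus be folded into the closed upper half-plane without changing its length. That half-plane, with $\Sigma$ removed, lifts to an ideal polygon, and one side of the polygon contains the lift of $[-\infty,0]$. Hence $d$ is the length of $[-\infty,0]$. There is therefore a covering $\Pi:\mathbb D\to\Omega$, real on the real axis, with $\Pi(0)=\infty$ and $\Pi(\rho_*)=0$.

Fix $\rho\in(\rho_*,1)$. Near the disc $|\zeta|\le1/\rho$, write $\Pi(\rho_*\zeta)=-f_0/f_1$, where $f_1$ is a real polynomial whose zeros are the poles in that disc, and $f_0$ is holomorphic with $f_0(0)=1$. Then $f_1(0)=f_0(1)=0$, and $f_0+\mu f_1$ has no zero in the disc for $\mu\in\Sigma$. These properties persist when $f_0/(1-\zeta)$ is replaced by a Taylor polynomial of sufficiently high degree. Lemma 3.1(i) proves (3.1).

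To estimate $d$, introduce $s$ by $s^2=(\mu-\mu_1)/(\mu_\nu-\mu)$. The map $s\mapsto\mu$ is an unbranched covering over $\Omega$, and hence a local isometry. The preimage of $\Sigma$ lies on the extended real axis. The negative $\mu$-axis lifts to

$$
s=\mathrm ie^t,\qquad t\in I=[-\tfrac12\log\kappa,\,0],
$$

and the hyperbolic length element of the upper half-plane along this path is $dt$.

Put $t(\mu)=\frac12\log\frac{\mu-\mu_1}{\mu_\nu-\mu}$ and $t_j=t(\mu_j)$, so that $t_1=-\infty$ and $t_\nu=+\infty$. Map the upper half-plane onto $\mathbb D$, sending $\mathrm ie^t$ to zero. The $j$th gap of $\Sigma$ becomes two arcs, each of length

$$
\ell_j(t)=\int_{t_j}^{t_{j+1}}\operatorname{sech}(t'-t)\,dt'.
$$

Lemma 3.3, integrated over $I$, gives

$$
\tfrac12\log(\kappa/\kappa_*)=|I|-d\asymp\sum_j\int_I\ell_j(t)^2\,dt.\tag{3.3}
$$

In particular $\kappa_*\le\kappa$. If $\kappa<4$, both sides of (3.2) are of order one, so assume $\kappa\ge4$.

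Let $I'$ be the image of $[2\mu_1,\mu_\nu/2]$ under $t(\cdot)$. It lies in $I$ and omits at most $\frac12\log2$ at each end. On $[2\mu_1,\mu_\nu/2]$ we have $\frac12\le dt/d\log\mu\le\frac32$, and the rest of $[\mu_1,\mu_\nu]$ has logarithmic length $2\log2$. With $I_j=I'\cap(t_j,t_{j+1})$ and $\psi(g)=\min(g,g^2)$, it follows that

$$
1+\sum_j\psi(g_j)\asymp1+\sum_j\psi(|I_j|).
$$

Split $\ell_j=\ell_j'+\ell_j''$, where $\ell_j'$ is the integral over $I_j$. The function $\sum_j\ell_j''$ decays exponentially with the distance from $\mathbb R\setminus I'$, so $\sum_j\int_I(\ell_j'')^2\le C$.

We also have $\int_I(\ell_j')^2\asymp\psi(|I_j|)$. The upper estimate follows from $\ell_j'\le\min(\pi,|I_j|)$ and $\int_{\mathbb R}\ell_j'=\pi|I_j|$. For the lower estimate, $\ell_j'\ge c$ on $I_j$ if $|I_j|>1$. Otherwise $\ell_j'\ge c|I_j|$ within distance one of $I_j$, and this covers a part of $I$ of length at least $\log2$. Thus (3.3) implies (3.2).

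Finally, $R_1/R_G=\operatorname{artanh}(\kappa_*^{-1/2})/\operatorname{artanh}(\kappa^{-1/2})$. As $\kappa\to\infty$, this is bounded exactly when $\kappa/\kappa_*$ is. Boundedness of $\sum\psi(g_j)$ is equivalent to that of $\sum g_j^2$. □

**Remark.** Both alternatives occur. For $\Sigma=\{j^s:1\le j\le\nu\}$ with fixed $s\ne0$, no one-sweep method exceeds the GSOR rate by more than a factor depending on $s$. For $\Sigma=\{1,2,4,\dots,2^{\nu-1}\}$, formula (3.2) gives $R_1\ge c\kappa^{-1/2+c}$. In the second case stationary methods with one solve with $Q$ per step improve the exponent $1/2$ itself. Their memory is allowed to grow with $\nu$.

### 3.2 Several sweeps

For $k>1$, the equation $\chi(\zeta,\mu)=0$ no longer defines a single-valued function of $\zeta$, and we need a replacement for the Schwarz–Pick lemma. It rests on the next two lemmas.

**Lemma 3.5** *Let $H=\pi/M$ for a positive integer $M$, and let $\theta_i\in[(i-1)H,iH]$ for $1\le i\le M$. There are weights $\gamma_i\ge0$ with sum one such that, for $0<|u|\le1$,*

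$$
E(u)=\sum_i\gamma_i\log\big(|e^{\mathrm i\theta_i}-u|\,|e^{-\mathrm i\theta_i}-u|\big)
$$

*satisfies*

$$
-CH\Big(1+\log^+\frac H{d(u)}\Big)\le E(u)\le CH,\qquad d(u)=\min_i\big|\theta_i-|\arg u|\big|.
$$

*Here $\arg u\in(-\pi,\pi]$.*

*Proof* The nodes $\pm\theta_i$ divide the circle into arcs of length at most $2H$. Let $\gamma_i$ be the total length of the two arcs adjacent to $\theta_i$, divided by $2\pi$. The function $g(\theta)=\log|e^{\mathrm i\theta}-u|$ has integral zero, so $\pi E(u)$ is the error of the trapezoidal rule for $g$.

Write $\|\theta\|$ for the circular distance from $\theta$ to $\arg u$. Then

$$
|e^{\mathrm i\theta}-u|\asymp1-|u|+\|\theta\|,\qquad|g''(\theta)|\le C\|\theta\|^{-2}.
$$

The arcs on which $\|\theta\|\ge H$ throughout contribute an error of modulus at most $CH^2\int_{\|\theta\|\ge H}\|\theta\|^{-2}d\theta\le CH$.

The other arcs lie in $\|\theta\|\le3H$. On them, $g=\log(1-|u|+H)+g_0$ with

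$$
-C-\log^+(H/\|\theta\|)\le g_0\le C.
$$

The constant term is integrated exactly, and $\int|g_0|\le CH$ over these arcs. Their weights total at most $6H$, and every node has $\|\theta\|\ge d(u)$. Both estimates follow. □

For $\operatorname{Re}w>0$, write $D_t(w)=D(w,t\operatorname{Re}w)$. The choice of disc in the next proof follows Rickman's covering argument, as used in [7, 9].

**Lemma 3.6** *There is an absolute constant $\eta\in(0,1/2)$ with the following property. Let $v_1,\dots,v_N$ be bounded, continuous, nonnegative subharmonic functions in the right half-plane, with the same Riesz measure $\sigma=\Delta v_s/(2\pi)$. Suppose that at each point at most $\eta N$ of them exceed $K\ge0$. Then, for all $w$,*

$$
\int\log^+\frac{\operatorname{Re}w}{4|w'-w|}\,d\sigma(w')\le5K,\qquad\sigma(D_{1/2}(w))\le CK.
$$

*Proof* By Jensen's formula, the mean of $v_s$ on $\partial D_t(w)$, minus $v_s(w)$, equals

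$$
\mathcal N(w,t)=\int\log^+\frac{t\operatorname{Re}w}{|w'-w|}\,d\sigma(w').
$$

Put $V=\sup_w\mathcal N(w,1/4)$, which is finite. Every disc $D_{1/8}(w)$ has measure at most $V/\log2$, and an absolute number of such discs cover any $D_{1/2}(w)$. Consequently

$$
\sigma(D_{1/2}(w))\le CV,\qquad\mathcal N(w,1/2)\le C_1V,
$$

with an absolute $C_1\ge1$. Set $\eta=1/(24C_1)$.

Choose $w$ with $\mathcal N(w,1/4)\ge V/2$. Consider the indices $s$ with $v_s(w)\le K$, of which there are at least $N/2$. For each of them, the mean of $v_s$ on $\partial D_{1/2}(w)$ is at most $K+C_1V$. Since $v_s\ge0$, Poisson's formula gives $v_s\le3(K+C_1V)$ on $\partial D_{1/4}(w)$.

At each point of the latter circle, a fraction at most $2\eta$ of these functions exceed $K$. Their average is therefore at most $K+6\eta(K+C_1V)$. Its mean over the circle is at least $V/2$. Thus $V/2\le5K/4+V/4$, that is, $V\le5K$. □

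**Theorem 3.7** *Let $0\le a<b$, and put*

$$
x(\theta)=\frac{a+b}2-\frac{b-a}2\cos\theta,\qquad r=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.
$$

*Suppose that every closed subinterval of $[0,\pi]$ of length $\delta$ contains a point $\theta$ for which $x(\theta)$ is an eigenvalue of $J^{-1}$. If $k\delta\le c$, then for every $0<\varepsilon\le1/2$,*

$$
(1-\varepsilon)R_k\le k\log\frac1r+Ck^2\delta\log\frac1\varepsilon.\tag{3.4}
$$

*Proof* For small $c$, the hypothesis implies $\nu\ge k+2$. Fix $\rho\in(\rho_k,1)$, take $\chi$ from Lemma 3.1(ii), and put

$$
\Phi(\zeta,x)=x^k\chi(\zeta/\rho,1/x).
$$

This polynomial has degree at most $k$ in $x$. It has no zero with $|\zeta|\le1$ and $1/x\in\Sigma$, and $\Phi(0,x)=x^k$. The coefficient $f(\zeta)$ of $x^k$ satisfies $f(0)=1$ and $f(\rho)=0$.

*Step 1: a subharmonic majorant.* Define

$$
U(\zeta)=\frac1\pi\int_0^\pi\log|\Phi(\zeta,x(\theta))|\,d\theta-k\log\frac{b-a}4.
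$$

The function $U$ is subharmonic. It is continuous on $\overline{\mathbb D}$, because the integral is the logarithmic Mahler measure of a nonzero polynomial of bounded degree whose coefficients depend continuously on $\zeta$.

Any $t\in\mathbb C$ can be written as $t=\frac{a+b}2-\frac{b-a}4(u+u^{-1})$ with $0<|u|\le1$. Then

$$
|x(\theta)-t|=\frac{b-a}{4|u|}\,|e^{\mathrm i\theta}-u|\,|e^{-\mathrm i\theta}-u|.\tag{3.5}
$$

The mean of the logarithm of (3.5) is $\log\frac{b-a}{4|u|}$, and $t=0$ corresponds to $u=r$. Factoring $\Phi(\zeta,\cdot)$ therefore gives

$$
U\ge\log|f|,\qquad U(0)=k\log(1/r).\tag{3.6}
$$

*Step 2: many harmonic approximations.* Put

$$
N=\lceil8k/\eta\rceil,\qquad M=\lfloor\pi/(N\delta)\rfloor,\qquad H=\pi/M.
$$

If $c\le\eta/9$, then $M\ge1$ and $N\delta\le H\le2N\delta$. Divide each interval $[(i-1)H,iH]$ into $N$ equal closed cells. In the $s$th cell choose $\theta_{is}$ such that $x(\theta_{is})$ is an eigenvalue of $J^{-1}$.

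For each $s$, Lemma 3.5 supplies weights $\gamma_{is}$ and functions $E_s,d_s$. The function

$$
h_s(\zeta)=\sum_i\gamma_{is}\log|\Phi(\zeta,x(\theta_{is}))|-k\log\frac{b-a}4
$$

is harmonic near $\overline{\mathbb D}$. By (3.5), $h_s-U=\sum_uE_s(u)$, where $u$ runs over the at most $k$ parameters of the roots of $\Phi(\zeta,\cdot)$. With $C_2$ the constant of Lemma 3.5, the functions $v_s=U-h_s+C_2kH$ thus satisfy

$$
0\le v_s(\zeta)\le C_2H\Big(2k+\sum_u\log^+\frac H{d_s(u)}\Big).\tag{3.7}
$$

All of them have the same Riesz measure as $U$.

Fix $\zeta$. For each root and each $t>0$, counting cells shows that

$$
\#\{s:d_s(u)<t\}\le2tN/H+2.
$$

Discard every index $s$ for which $d_s(u)<H/N$ for some root. This removes at most $4k\le\eta N/2$ indices. For each root, the sum over the remaining indices satisfies

$$
\sum_s\log^+\frac H{d_s(u)}\le\int_{H/N}^H\frac{4tN}H\,\frac{dt}t\le4N.
$$

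Hence the sum in (3.7) exceeds $8k/\eta$ for at most $\eta N/2$ remaining indices. Altogether, at most $\eta N$ of the values $v_s(\zeta)$ exceed

$$
K=C_2H(2k+8k/\eta)\le Ck^2\delta.
$$

Pass to the right half-plane by $w=(1+\zeta)/(1-\zeta)$. Lemma 3.6 then applies to the Riesz measure $\sigma$ of $U$.

*Step 3: Jensen's formula on a tangent disc.* The half-plane $\operatorname{Re}w>\varepsilon$ corresponds to a disc in $\mathbb D$ tangent to the unit circle at $1$. Its Green function with pole at $w=1$, the image of $\zeta=0$, is

$$
G(w)=\log\Big|\frac{w+1-2\varepsilon}{w-1}\Big|\le\frac{2\operatorname{Re}w}{|w-1|^2}.
$$

The zero $\zeta=\rho$ of $f$ corresponds to $Y=(1+\rho)/(1-\rho)$. Apply the Poisson–Jensen formula on this disc to $U$ and to $\log|f|$. By (3.6) and $f(0)=1$,

$$
G(Y)\le k\log(1/r)+\int_{\operatorname{Re}w>\varepsilon}G\,d\sigma.\tag{3.8}
$$

Concavity of the logarithm gives

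$$
G(Y)=\log\big(1+(1-\varepsilon)(\rho^{-1}-1)\big)\ge(1-\varepsilon)\log(1/\rho).
$$

It remains to bound the integral in (3.8). On $D_{1/4}(1)$ we have $G\le\log9+\log\frac1{4|w-1|}$, so this disc contributes at most $CK$ by Lemma 3.6. Outside it, $G\le C\operatorname{Re}w/|w+1|^2$. Divide the strip $2^j\le\operatorname{Re}w<2^{j+1}$ into squares of side $2^j$. Each has measure at most $CK$, so the strip contributes at most

$$
CK\sum_{i\in\mathbb Z}\frac{2^j}{(1+2^j)^2+i^24^j}\le\frac{CK}{1+2^j}.
$$

Summation over $2^{j+1}>\varepsilon$ gives $CK\log(1/\varepsilon)$. Substitute this in (3.8) and let $\rho\downarrow\rho_k$. □

**Remark.** Suppose the hypotheses hold for $[a,b]=[1/\mu_\nu,1/\mu_1]$, so that $r=\rho_G$. Taking $\varepsilon=1/2$ gives $R_k\le2kR_G+Ck^2\delta$. If $\gamma=k\delta/R_G\le1/2$, then $\varepsilon=\gamma$ and Lemma 3.2 give

$$
1\le\frac{R_k}{kR_G}\le1+C\gamma\log\frac1\gamma.
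$$

As $\gamma\to0$, GSOR is therefore asymptotically optimal per solve with $Q$ on each individual problem, including the leading constant.

## 4 Test problems

This section applies the bounds to the example used in [17]. All its conclusions are proved, and none relies on computation.

**Example 4.1** ([3, 17]) Let $h=1/(l+1)$, and take the $l\times l$ matrices $T=\operatorname{tridiag}(-1,2,-1)$ and $F=\operatorname{tridiag}(-1,1,0)$. Put

$$
L=I\otimes T+T\otimes I,\qquad A=\begin{pmatrix}L&0\\0&L\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\B_2\end{pmatrix}=\begin{pmatrix}I\otimes F\\F\otimes I\end{pmatrix}.
$$

Let $Q=B^T\hat A^{-1}B$ with $\hat A=\operatorname{diag}(\hat L,\hat L)$. In Case I, $\hat L=4I$ is the diagonal part of $L$. In Case II, $\hat L=I\otimes T+2I$ is its tridiagonal part. We have dropped the scaling of $A$ and $B$ by powers of $h$, which does not affect $J$.

**Theorem 4.2** *In both cases of Example 4.1, for $1\le k\le c/h$,*

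$$
\tfrac17k^{3/2}h\le R_k\le Ck^2h.
$$

*Proof* In both cases $L\prec2\hat L$, so the eigenvalues $x_j$ of $J^{-1}$ lie in $(0,2)$.

*Lower estimate for $R_k$.* Since $FF^T\preceq T$, we have $B_iB_i^T\preceq L$, and hence $S\preceq2I$. Also $Q\succeq B^TB/6$. The eigenvalues of $F^TF$ are

$$
4\sin^2\frac{(2i-1)\pi}{4l+2}\ge i^2h^2,\qquad1\le i\le l.
$$

At most $t$ pairs of positive integers satisfy $i^2+i'^2\le t$. Thus the $j$th smallest eigenvalue of $B^TB$ is at least $jh^2$, and the minimax principle gives $x_j\ge jh^2/12$. Lemma 3.2, with $X=2$ and $j=\lfloor k/2\rfloor$, yields $R_k\ge k^{3/2}h/\sqrt{48}$.

*Upper estimate for $R_k$.* We verify the hypothesis of Theorem 3.7 with $[a,b]=[0,2]$ and $\delta=Ch$. We may assume that $h$ is small.

Regard vectors as functions on $\{1,\dots,l\}^2$. On functions supported away from the boundary, $L,\hat L,B_i,B_i^T$ act as commuting convolution operators, and $B^TB$ acts as $L$. For such a function $v$,

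$$
SLv=Lv,\qquad QL\hat Lv=L^2v.
$$

Put $z=L\hat Lv$. These identities give $(J^{-1}-x)z=L(L-x\hat L)v$, and $S$ fixes both this vector and $z$. Since $J^{-1}$ is self-adjoint in the $S$-inner product,

$$
\operatorname{dist}\big(x,\operatorname{spec}J^{-1}\big)\le\frac{\|L(L-x\hat L)v\|_2}{\|L\hat Lv\|_2}.\tag{4.1}
$$

Let $x=1-\cos\theta$ with $C_3h\le\theta\le\pi-C_3h$, where $C_3\ge2$ will be large. Then $h\le\sin\theta$. Put $\vartheta=(\theta,\theta)$ in Case I and $\vartheta=(0,\theta)$ in Case II. Choose

$$
v(i)=e^{\mathrm i\vartheta\cdot i}\phi(hi),
$$

where $\phi\ne0$ is a fixed smooth function supported in $(1/4,3/4)^2$.

Let $\mathsf P$ be the probability measure on the frequency torus proportional to $|\hat v(\xi)|^2d\xi$, and let $\varrho$ be the distance from $\xi$ to $\vartheta$. Differences of order $j$ of $\phi(h\,\cdot)$ have norm at most $Ch^j\|v\|_2$ for $j\le4$. Parseval's identity therefore gives

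$$
\int\varrho^{2j}\,d\mathsf P\le Ch^{2j},\qquad1\le j\le4.\tag{4.2}
$$

The symbol of $L$ is $4-2\cos\xi_1-2\cos\xi_2\asymp|\xi|^2$. That of $\hat L$ is $4$ in Case I and $4-2\cos\xi_1$ in Case II. In both cases the symbol of $L-x\hat L$ vanishes at $\vartheta$, has gradient $O(\sin\theta)$ there, and has bounded second derivatives. The symbol in the numerator of (4.1) is thus bounded in modulus by

$$
C(\theta+\varrho)^2(\varrho\sin\theta+\varrho^2).
$$

By (4.2), the numerator is at most $C\theta^2h\sin\theta\,\|v\|_2$. For large $C_3$, at least half of $\mathsf P$ lies in $\varrho\le\theta/2$, so the denominator is at least $c\theta^2\|v\|_2$.

Hence some eigenvalue $1-\cos\theta'$, with $0<\theta'<\pi$, satisfies $|\cos\theta-\cos\theta'|\le Ch\sin\theta$. Concavity of the sine gives $|\cos\theta-\cos\theta'|\ge\frac12|\theta-\theta'|\sin\theta$, so $|\theta-\theta'|\le Ch$. This verifies the hypothesis with $\delta=Ch$. Since $r=1$, inequality (3.4) with $\varepsilon=1/2$ completes the proof. □

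The bound $x_1\ge h^2/12$ also gives $R_G\ge ch$. On this example, then, no one-sweep method improves the optimal GSOR rate by more than a factor independent of the mesh. A convergence factor of at most $1/2$ per step requires $k\ge ch^{-1/2}$ sweeps, and $k=O(h^{-2/3})$ sweeps suffice.

**Example 4.3** The one-dimensional analogue of Case I has $A=T$, $B=F$ and $Q=F^TF/2$. Here $J^{-1}=F^{-1}(T/2)F$, so

$$
x_j=1-\cos(j\pi h)\ge2j^2h^2,\qquad1\le j\le l.
$$

Theorem 3.7 applies with $[a,b]=[0,2]$ and $\delta=\pi h$. Together with Lemma 3.2 for $j=\lfloor k/2\rfloor$, it gives

$$
\tfrac12k^2h\le R_k\le Ck^2h,\qquad1\le k\le c/h.
$$

Thus the term $k^2\delta$ in (3.4) has the correct order in both variables throughout the range $k\delta\le c$.

## 5 Concluding remark

For the methods considered here, the benefit of fitting parameters to one problem is limited by the gaps in the spectrum of $Q^{-1}B^TA^{-1}B$. With one sweep, the squared logarithmic gaps decide whether this benefit is bounded. On the example of [17], it is bounded for every fixed number of sweeps.

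The results concern stationary or periodic methods with scalar coefficients and a fixed $Q$. They do not cover Krylov methods, and we have not optimized the constants. Two questions remain open: whether the criterion of Theorem 3.4 holds for each fixed $k>1$, and which exponent of $k$ between $3/2$ and $2$ is correct in Theorem 4.2.
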